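\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xo}{x^{(0)}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Rates for Attacking Explanation Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attack on a saliency ranking tries to swap a top-$k$ feature with another feature while keeping the model's output almost fixed. Chen et al.\ bound the number of iterations needed to reach an $\epsilon$-critical point of this constrained multi-objective problem by $O(\epsilon^{-2})$. Each of their iterations evaluates second derivatives of the model. We obtain faster rates for smoother models without evaluating derivatives of higher order. If the model and the saliency gaps have Lipschitz Hessians, $O(\epsilon^{-3/2})$ iterations suffice for any number of classes. For binary classifiers with one more bounded derivative, $\tilde O(\epsilon^{-4/3})$ evaluations either swap a pair or produce an unscaled approximate KKT point. Neither result assumes a constraint qualification, and both rates lie below the lower bounds for methods that treat the gaps as unrelated functions with gradient oracles. We also prove that the exponents $2$, $3/2$ and $4/3$ are optimal for deterministic attacks under their respective assumptions.
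\end{abstract}

\section{Introduction}
Small input changes can reorder the features of a gradient explanation without affecting the prediction \cite{ghorbani,dombrowski}. Chen et al.\ \cite{chen} measure the robustness of a ranking by the work that such an attack requires. Their objectives are the gaps between salient and non-salient features. Their main convergence result \cite[Theorem 5.1]{chen} states that a trust-region attack reaches an $\epsilon$-critical point in $\lceil (h_{\rm up}-h_{\rm low})\kappa/\epsilon^2\rceil$ iterations, where $[h_{\rm low},h_{\rm up}]$ contains all values of the gaps. To read such a count as a measure of robustness, one needs to know how fast the best attack can be.

\noindent\textbf{Challenges.}
The gradient of a gap is already a second derivative of the model. Newton-type methods therefore appear to need third derivatives, with one matrix for each of the $k(n-k)$ pairs. Gradient methods for general objectives cannot beat $\epsilon^{-7/4}$ under Lipschitz Hessians, or $\epsilon^{-5/3}$ under Lipschitz third derivatives \cite{zhou}. In addition, the output may move by only $\epsilon$, and the constraint can be degenerate.

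\noindent\textbf{Contributions.}
We use the fact that all gaps are directional derivatives of one function. The thickness of a weighted gap, taken along its own direction, is a difference quotient of the model. Two model Hessians thus approximate the \emph{entire} Hessian of that gap (Prop.~\ref{prop:thick}). With a suitably stiffened model, this one matrix serves all pairs (Lemma~\ref{lem:stiff}). For binary classifiers, a positive gap also bounds the constraint gradient away from zero. The constraint can then degenerate only as fast as the remaining gap closes.

\noindent\textbf{Results.}
Table~\ref{tab} summarizes Theorems~\ref{thm:general}--\ref{thm:lower}. The faster rates need more smoothness than \cite{chen} uses, and the first row shows that this cannot be avoided. Softplus networks with softmax outputs satisfy all of our smoothness assumptions.

\begin{table}[h]
\centering\small
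\caption{Leading terms of the number of iterations until a flip or a critical point. Here $h_{\min}$ is the smallest initial gap. The last column is the barrier for general objectives with a gradient oracle \cite{carmon,zhou}.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Lipschitz derivative & Chen et al. & Our upper bound & Our lower bound & General barrier\\
\midrule
first & $O((h_{\rm up}-h_{\rm low})\epsilon^{-2})$ & $O(h_{\min}\epsilon^{-2})$ & $\Omega(\epsilon^{-2})$ & $\Omega(\epsilon^{-2})$\\
second & same & $O(h_{\min}\epsilon^{-3/2})$ & $\Omega(\epsilon^{-3/2})$ & $\Omega(\epsilon^{-7/4})$\\
third, two classes & same & $\tilde O(\epsilon^{-4/3})$ & $\Omega(\epsilon^{-4/3})$ & $\Omega(\epsilon^{-5/3})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\noindent\textbf{First-order methods.}
The analysis in \cite{chen} adapts the target-following method of Cartis, Gould and Toint \cite{cgt}, whose criticality measure was later replaced by a scaled one \cite{corr}. Our general attack also follows a target. Multi-objective gradient descent has the same $\epsilon^{-2}$ rate \cite{fliege}. Jiang et al.\ \cite{lur} recently reached $O(\epsilon^{-7/4})$ for one objective under nonconvex inequality constraints. They work in local coordinates, as our binary attack does, and assume linearly independent active constraints. Over general polytopes, higher smoothness does not help deterministic gradient methods \cite{hamaguchi}.

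\noindent\textbf{Higher-order methods.}
Regularized Taylor models of order $p$ give the rate $\epsilon^{-(p+1)/p}$ \cite{birgin}, with extensions to constrained \cite{martinez} and multi-objective problems \cite{calderon}. For our problem, these methods need third derivatives of the model to reach the exponent $3/2$, and fourth derivatives to reach $4/3$. In unconstrained minimization, third-order smoothness has been exploited with Hessians alone by Nesterov \cite{superfast} for convex functions and by He and Zhang \cite{hezhang} for nonconvex ones. Our subroutine in Lemma~\ref{lem:local} belongs to this line and uses negative curvature in the manner of \cite{guilty}. We claim no novelty for that unconstrained rate. We also borrow log-sum-exp smoothing \cite{smooth}, the reuse of old Hessians \cite{lazy}, and the hard function and resisting oracle of Carmon et al.\ \cite{carmon}.

\section{Preliminaries}
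\noindent\textbf{Saliency gaps.}
Let $f:\R^n\to[0,1]^C$ output class probabilities, and let $c$ be the class predicted at the input $\xo$. The explanation is $\nabla f_c$. Each of the $m=k(n-k)$ pairs $\ell=(i,j)$, with $i$ salient at $\xo$ and $j$ not, has the gap
\[
h_\ell(x)=v_\ell^\top\nabla f_c(x),\qquad v_\ell=e_i-e_j .
\]
The pair is \emph{flipped} at $x$ if $h_\ell(x)<0$. We write $h_\mu=\sum_\ell\mu_\ell h_\ell$ and
\[
\bar h(x)=h(x)-h(\xo),\quad D(x)=-\max_\ell\bar h_\ell(x),\quad h_{\min}=\min_\ell h_\ell(\xo)>0,\quad \Lambda=1+\ln m .
\]
Thus every gap has fallen by at least $D(x)$. Unmarked norms are Euclidean norms or the induced operator norms.

\noindent\textbf{Threat model.}
Put $G(x)=f(x)-f(\xo)$. The problem MOO-Attack of \cite{chen} is
\begin{equation}\label{eq:moo}
\min_x\ [h_1(x),\dots,h_m(x)]\qquad\text{s.t.}\quad\|G(x)\|\le\epsilon .
\end{equation}
Let $\Delta$ be the supremum of $D$ over the feasible set, so that $\Delta\le h_{\rm up}-h_{\rm low}$.

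\begin{definition}[Criticality]\label{def:crit}
Fix $\alpha\in(0,\frac12]$. Suppose that $x$ is feasible and that $\mu\in\R^m_+$ and $y$ satisfy
\begin{equation}\label{eq:stat}
\|\nabla h_\mu(x)+G'(x)^\top y\|\le\epsilon .
\end{equation}
We call $x$ \emph{$\epsilon$-critical} if $\|\mu\|_1+\|y\|=1$ and $\epsilon\|y\|-\langle y,G(x)\rangle\le\alpha\epsilon$. We call $x$ an \emph{$\epsilon$-KKT point} if $\|\mu\|_1=1$.
\end{definition}

The first notion is the approximate Fritz John condition for \eqref{eq:moo}. Its complementarity inequality excludes the useless multiplier $\mu=0$, $y\propto\mathbf 1$. The second is the unscaled KKT condition for the equation $G=0$. Both imply a scaled condition of the kind used in \cite{corr}. We use multipliers because the test $\chi_\ell\le\epsilon$ in \cite{chen} is too weak when read literally: $\chi_\ell$ is at most the merit value, which that algorithm holds equal to $\epsilon$.

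\noindent\textbf{Cost.}
An \emph{evaluation} at $x$ returns $f(x)$, its Jacobian, and the Hessian of one chosen combination $y^\top f$. This is essentially the cost of an iteration in \cite{chen}, which computes all the vectors $\nabla h_\ell=\nabla^2f_c\,v_\ell$. Indeed, the $v_\ell$ span $\mathbf 1^\perp$, so one more Hessian-vector product completes $\nabla^2f_c$. For $C=2$, the Hessian of every combination is a multiple of $\nabla^2f_c$. Arithmetic is exact and the smoothness constants are known.

\noindent\textbf{Smoothness.}
The following conditions are imposed on each gap $h_\ell$ and on each $y^\top f$ with $\|y\|\le1$.
\begin{itemize}
\item $\mathrm A_2$: the gradient is $L$-Lipschitz. This is what the proofs in \cite{chen} use. In this case we put $\rho=L$.
\item $\mathrm A_q$ for $2<q\le3$: $\mathrm A_2$ holds, and the Hessian is $(q-2)$-H\"older with constant $\rho$.
\item $\mathrm A_4$: the function is $C^4$, and its derivatives of orders one to four are bounded by $L\ge1$.
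\end{itemize}

\section{Curvature via Thickness}
This section gives the two tools behind the attacks. Appendix~\ref{app} contains all proofs.

\subsection{Thickness along a gap's own direction}
The thickness of a pair \cite{chen} averages its gap over a segment from $x$ to a perturbed input. One choice of segment makes this average explicit.

\begin{proposition}\label{prop:thick}
Let $\lambda$ be a probability vector, $v=\sum_\ell\lambda_\ell v_\ell$ and $s>0$. Then
$\int_0^1h_\lambda(x+tsv)\,dt=[f_c(x+sv)-f_c(x)]/s$. If $f_c$ and the gaps are $C^2$, then
\begin{equation}\label{eq:B}
B:=\frac{\nabla^2f_c(x+sv)-\nabla^2f_c(x)}{s}=\int_0^1\nabla^2h_\lambda(x+tsv)\,dt .
\end{equation}
\end{proposition}

For an unrelated objective, a difference of two gradients estimates one Hessian-vector product. Here two evaluations estimate the whole matrix.

\subsection{One Hessian for all pairs}
We aggregate the gaps by $S_\beta(z)=\beta\ln\sum_\ell e^{z_\ell/\beta}$. Its gradient is a probability vector and is $1/\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$. Moreover,
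\begin{equation}\label{eq:lse}
\max_\ell z_\ell\le S_\beta(z)\le\max_\ell z_\ell+\beta\ln m,\qquad 0\le\partial_\beta S_\beta(z)\le\ln m .
\end{equation}
The matrix $B$ is accurate only for the current weights, and the weights can change during a step. We therefore multiply the predicted change by four inside the aggregate and divide by four outside. A large change of weights then forces an additional decrease.

\begin{lemma}\label{lem:stiff}
Let $A$ be convex, with gradient $1/\beta$-Lipschitz from a norm $|\cdot|$ to its dual $|\cdot|_*$. For all $z,u,e$, with $w=\nabla A(z)$ and $w^+=\nabla A(z+4u)$,
\[
A(z+u+e)-A(z)\le\tfrac14\big[A(z+4u)-A(z)\big]+\langle w,e\rangle+\frac{|e|^2}{\beta}-\frac{\beta}{16}|w^+-w|_*^2 .
\]
\end{lemma}

\section{Analyses of numerical robustness}
\noindent\textbf{An attack for any number of classes.}
Assume $\mathrm A_q$ with $2\le q\le3$, and set
\[
\sigma=\frac{\alpha\epsilon}{6},\qquad r_*=\min\Big\{\Big(\frac{\epsilon}{64\rho}\Big)^{\frac1{q-1}},\frac{\alpha^3}{108}\Big\},\qquad P=\big\lfloor\sqrt{\alpha/r_*}\big\rfloor .
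\]
Let $\mathcal K$ be the closed ball of radius $\epsilon-\sigma$ about the origin. Define a merit function and, for feasible $x$, a slack:
\[
\Psi(t,z)=\frac{\max\{t,0\}^2+\dist(z,\mathcal K)^2}{2\sigma},\qquad p(x)=\sqrt{\sigma^2-\dist(G(x),\mathcal K)^2}.
\]
The function $\Psi$ is convex with $1/\sigma$-Lipschitz gradient. Given a feasible $x$, a temperature $\beta$ and a radius $r$, put
\[
\eta=\frac{\epsilon}{32r},\qquad \lambda=\nabla S_\beta(\bar h(x)),\qquad Z=(p(x),G(x)),\qquad w=(\theta,y)=\nabla\Psi(Z).
\]
Then $\Psi(Z)=\sigma/2$ and $\|w\|=1$. Let $B$ be the matrix \eqref{eq:B} with $s=r/2$. Let $Q=\Pi G''(x)+(I-\Pi)G''(\bar x)$, where $\Pi$ projects orthogonally onto the span of $y$ and $\bar x$ is a stored earlier iterate. If $q=2$, take $B=0$ and $Q=0$ instead. The model $M$ is defined by
\begin{align*}
u_\ell(d)&=\nabla h_\ell(x)^\top d+\tfrac12d^\top Bd, &
\hat S(d)&=\tfrac14\big[S_\beta(\bar h(x)+4u(d))-S_\beta(\bar h(x))\big]+\eta\|d\|^2,\\
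U(d)&=\big(\hat S(d),\,G'(x)d+\tfrac12Q[d,d]\big), &
M(d)&=\tfrac14\big[\Psi(Z+4U(d))-\Psi(Z)\big]+\eta\|d\|^2 .
\end{align*}

\begin{algorithm}[h]
\caption{Attacking all pairs with one shared Hessian}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\xo$ and tolerances $\epsilon,\xi>0$. Set $x=\xo$ and $V=\xi$.
\FOR{$j=0,1,2,\dots$}
\STATE If $q>2$ and $P$ divides $j$, set $\bar x=x$ and store $G''(\bar x)$.
\STATE Set $\beta=V/(2\Lambda)$, $r=\min\{r_*,(\epsilon\beta/(64L^2))^{1/3}\}$ and $E=\eta r^2=\epsilon r/32$. Form $M$.
\STATE Find $\|d\|\le r$ such that either $M(d)\le-E$, or $M(d)\le0$ and $\|\nabla M(d)\|\le2\eta r$.
\STATE Set $\lambda^+=\nabla S_\beta(\bar h(x)+4u(d))$ and $w^+=(\theta^+,y^+)=\nabla\Psi(Z+4U(d))$.
\STATE Set $a=-M(d)+\frac{\sigma}{16}\|w^+-w\|^2$ and $b=\frac{\beta}{16}\|\lambda^+-\lambda\|_1^2$.
\STATE If $a+b<E$, return $x+d$. Otherwise set $x\leftarrow x+d$ and $V\leftarrow V+E$.
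\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 5 is solved by gradient descent on $M$. It needs neither global optimization nor evaluations of $f$.

\begin{theorem}\label{thm:general}
Assume $\mathrm A_q$ with $2\le q\le3$, and let $\bar\Delta=\Delta+\xi<\infty$. Algorithm~\ref{alg} returns an $\epsilon$-critical point of \eqref{eq:moo} after
\[
N=O\left(\frac{\bar\Delta\,\rho^{1/(q-1)}}{\epsilon^{q/(q-1)}}+\frac{\Lambda^{1/3}(L\bar\Delta)^{2/3}}{\epsilon^{4/3}}+\frac{\bar\Delta}{\alpha^3\epsilon}+\log\frac{2\bar\Delta}{\xi}\right)
\]
iterations, where the implied constant is absolute. It uses at most $3N+C\lceil N/P\rceil$ evaluations, or $N$ if $q=2$. All iterates and the output are feasible and satisfy $h_\ell(x)\le h_\ell(\xo)+\xi$ for every $\ell$. If the attack also stops at the first flip, the bound holds with $\bar\Delta=\min\{\Delta,h_{\min}\}+\xi$.
\end{theorem}

\textit{Comments:}
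(\textit{i}) For $q=3$, $\xi=\epsilon$ and fixed problem constants, $N=O(\epsilon^{-3/2}+\Lambda^{1/3}\epsilon^{-4/3})$. After the first iteration, the amortized cost is $3+O(C\epsilon^{1/4})$ evaluations per iteration.
(\textit{ii}) Both upper bounds in this section apply to any nonempty subset of the pairs. Keeping only the pair with the smallest gap gives $\Lambda=1$, and criticality then holds for that single objective.
(\textit{iii}) The appendix of \cite{chen} also limits the change of the input. Theorem~\ref{thm:general} and its proof are unchanged if a multiple of $x-\xo$ is appended to $G$.

\noindent\textbf{A faster attack on binary classifiers.}
When $C=2$, the attacker can move along a level set of $f_c$. If $\ell$ attains the maximum in the definition of $D(x)$, then
\begin{equation}\label{eq:cq}
\sqrt2\,\|\nabla f_c(x)\|\ge h_\ell(x)\ge h_{\min}-D(x).
\end{equation}
The right side is the joint decrease that remains before a flip is forced. So the level set is regular at the scale of the remaining work, and each dyadic scale has the same cost.

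\begin{theorem}\label{thm:binary}
Assume $\mathrm A_4$, $C=2$ and $\epsilon\le\epsilon_0(L)$. There is a deterministic attack that uses
\[
O\big(\Lambda\,\epsilon^{-4/3}\log^2(1/\epsilon)\big)
\]
evaluations and returns a feasible $x$ that flips a pair or is an $\epsilon$-KKT point. The output satisfies $h_\ell(x)\le h_\ell(\xo)+\epsilon$ for every $\ell$. The implied constant depends only on $L$.
\end{theorem}

For $C>2$, the same proof applies if only $f_c$ is constrained. That weaker constraint preserves the predicted label whenever $f_c(\xo)>\frac12+\epsilon$.

\noindent\textbf{Optimality.}
A robustness guarantee needs a lower bound on the attacker's work. The next theorem gives one for gaps that are the saliency gaps of an actual classifier.

\begin{theorem}\label{thm:lower}
There are absolute constants $L,\rho,\kappa,\epsilon_0>0$ with the following property. Let $q\in[2,3]\cup\{4\}$ and $\epsilon\le\epsilon_0$. For every deterministic attack making fewer than $\kappa\epsilon^{-q/(q-1)}$ evaluations, there is a binary classifier satisfying $\mathrm A_q$ on which the output is neither $\epsilon$-critical, nor an $\epsilon$-KKT point, nor a feasible point with a flipped pair. The classifier has $\Delta,h_{\min}\le1$ and $n=O(\epsilon^{-4})$. This remains true if each evaluation reveals all derivatives of $f$.
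\end{theorem}

\section{Conclusion}
Saliency gaps are easier to attack than unrelated objectives of the same smoothness, because they are derivatives of a common function. The exponent $2$ of \cite{chen} is sharp when only gradients are Lipschitz. It falls to $3/2$ under Lipschitz Hessians, and to $4/3$ for smoother binary classifiers. Our lower bound is a worst-case statement about deterministic attacks. We do not know whether $4/3$ is attainable when all outputs of a multi-class model are constrained, or whether the logarithms in Theorem~\ref{thm:binary} are necessary.

\appendix
\section{Proofs}\label{app}

\subsection{Thickness and the shared Hessian}
\begin{proof}[Proof of Proposition~\ref{prop:thick}]
We have $\frac{d}{dt}f_c(x+tsv)=s\,h_\lambda(x+tsv)$. Integrate over $t\in[0,1]$, and then differentiate twice in $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stiff}]
Convexity and smoothness give
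\[
A(z+u+e)\le\tfrac12A(z+2u)+\tfrac12A(z+2e)\le\tfrac12A(z+2u)+\tfrac12A(z)+\langle w,e\rangle+|e|^2/\beta .
\]
Smooth convex functions satisfy
\[
A(z_1)\ge A(z_0)+\langle\nabla A(z_0),z_1-z_0\rangle+\tfrac\beta2|\nabla A(z_1)-\nabla A(z_0)|_*^2 .
\]
Take $z_0=z+2u$ and add the cases $z_1=z$ and $z_1=z+4u$. The linear terms cancel, and the triangle inequality yields
\[
A(z)+A(z+4u)\ge2A(z+2u)+\tfrac\beta4|w^+-w|_*^2 .
\]
Substituting this bound on $A(z+2u)$ into the first display proves the lemma.
\end{proof}

\subsection{The general attack: proof of Theorem~\ref{thm:general}}
Fix an iteration that starts at a feasible $x$. Write $S(\cdot)=S_\beta(\bar h(\cdot))$ and $\delta=2\rho(Pr_*)^{q-2}$. The parameters satisfy
\begin{equation}\label{eq:par}
2\rho r^{q-2}\le\eta,\qquad \frac{L^2r^2}{\beta}\le\frac\eta2,\qquad \frac{\delta^2r^2}{\sigma}\le2\eta,\qquad 4\sqrt{E/\sigma}=\sqrt{3r/\alpha}\le\frac\alpha6 .
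\end{equation}
The first, second and fourth inequalities restate the three upper bounds on $r$. For the third, note that $\delta\le P\epsilon/(32r_*)$. Hence $\delta^2r^3\le\alpha\epsilon^2/1024\le\sigma\epsilon/16$.

\noindent\textbf{The subproblem.}
Let $L_M$ be a Lipschitz constant of $\nabla M$ on $\|d\|\le r$. By the chain rule, it can be taken polynomial in $L,\eta,1/\beta,1/\sigma$ and the norms of $G'(x)$ and the $\nabla h_\ell(x)$. Run gradient descent with step size $1/L_M$ from $d=0$, where $M=0$. Stop when $\|\nabla M\|\le2\eta r$ or when the total path length reaches $r$, shortening the last step if necessary. A step of length $t$ lowers $M$ by at least $t\|\nabla M\|/2\ge\eta rt$. So the condition in line 5 is met within $1+L_M/(2\eta)$ steps.

\noindent\textbf{Model errors.}
For $\|d\|\le r$, define
\[
e_\ell(d)=h_\ell(x+d)-h_\ell(x)-u_\ell(d),\qquad \tilde e(d)=G(x+d)-G(x)-G'(x)d-\tfrac12Q[d,d],
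\]
and let $e_\lambda=\sum_\ell\lambda_\ell e_\ell$. We claim that
\begin{equation}\label{eq:err}
\|\nabla e_\ell(d)\|\le2L\|d\|,\quad \|\nabla e_\lambda(d)\|\le\eta\|d\|,\quad \|\tilde e'(d)\|\le\delta\|d\|,\quad \|\tilde e'(d)^\top y\|\le\eta\|d\| .
\end{equation}
For $q=2$ this follows from $\mathrm A_2$, because $\eta\ge\delta=2L$. Now let $q>2$. All four derivatives vanish at $d=0$, so it suffices to bound second derivatives. By \eqref{eq:B} and $\|v\|\le\sqrt2$,
\[
\|B\|\le L,\qquad \|\nabla^2h_\lambda(x+d)-B\|\le\rho(2r)^{q-2}\le\eta .
\]
Since $\|x+d-\bar x\|\le Pr_*$, we have $\|G''(x+d)-Q\|\le\rho r^{q-2}+\rho(Pr_*)^{q-2}\le\delta$. Finally, $y^\top Q=y^\top G''(x)$ and $\|y\|\le1$, so $\|y^\top(G''(x+d)-Q)\|\le\rho r^{q-2}\le\eta$. This proves \eqref{eq:err}. Integrating it and using \eqref{eq:par} shows that
\begin{equation}\label{eq:val}
\max\Big\{|e_\lambda(d)|,\ \frac{\|e(d)\|_\infty^2}{\beta},\ |\langle y,\tilde e(d)\rangle|,\ \frac{\|\tilde e(d)\|^2}{\sigma}\Big\}\le\frac\eta2\|d\|^2 .
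\end{equation}
From now on, $d$ is the step found in line 5. In particular $a,b\ge0$.

\begin{lemma}\label{lem:dec}
The point $x+d$ is feasible, and $S(x+d)-p(x+d)\le S(x)-p(x)-a-b$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:stiff} to $S_\beta$ with the norm $\ell_\infty$. Apply it again to $\Psi$ at $Z$, with increment $U(d)$ and error $(0,\tilde e(d))$. With $t=p(x)+\hat S(d)$, inequality \eqref{eq:val} gives
\[
S(x+d)\le S(x)+\hat S(d)-b,\qquad \Psi(t,G(x+d))\le\sigma/2-a .
\]
The second inequality implies $\dist(G(x+d),\mathcal K)\le\sigma$, which is feasibility. It also gives $p(x+d)^2-t_+^2\ge2\sigma a$, where $t_+=\max\{t,0\}$. Both $p(x+d)$ and $t_+$ lie in $[0,\sigma]$, so $p(x+d)\ge t_++a\ge t+a$. Subtract this from the first inequality.
\end{proof}

\begin{lemma}\label{lem:stop}
If $a+b<E$, then $x+d$ is $\epsilon$-critical.
\end{lemma}
\begin{proof}
Here $M(d)>-E$, so $\|\nabla M(d)\|\le2\eta r$. Also $\|\lambda^+-\lambda\|_1\le4\sqrt{E/\beta}$ and $\|w^+-w\|\le4\sqrt{E/\sigma}$. By \eqref{eq:par},
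\[
2Lr\|\lambda^+-\lambda\|_1\le6\eta r,\qquad \delta r\|w^+-w\|\le6\eta r,\qquad \|w^+-w\|\le\alpha/6 .
\]
Hence \eqref{eq:err} gives $\|\nabla e_{\lambda^+}(d)\|\le7\eta r$ and $\|\tilde e'(d)^\top y^+\|\le7\eta r$. By the chain rule,
\[
\nabla M(d)=\theta^+\big[\nabla h_{\lambda^+}(x+d)-\nabla e_{\lambda^+}(d)+2\eta d\big]+\big[G'(x+d)-\tilde e'(d)\big]^\top y^++2\eta d ,
\]
where $\theta^+\ge0$. It follows that
\[
\|\theta^+\nabla h_{\lambda^+}(x+d)+G'(x+d)^\top y^+\|\le(9\theta^++11)\eta r .
\]
Let $\nu=\theta^++\|y^+\|\ge\|w^+\|\ge\frac12$. The normalized multipliers $(\theta^+\lambda^+,y^+)/\nu$ have residual at most $31\eta r<\epsilon$.

For complementarity, put $\Gamma(y',z)=\epsilon\|y'\|-\langle y',z\rangle$. If $y'=\nabla_z\Psi(t,z)$ is nonzero, it is a positive multiple of $z$ and $\|z\|>\epsilon-\sigma$. So $\Gamma(y',z)\le\sigma\|y'\|$ for every such gradient $y'$. In particular,
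\[
\Gamma(y^+,G(x))\le\Gamma(y,G(x))+2\epsilon\|y^+-y\|\le3\sigma .
\]
Let $z^+$ be the second block of $Z+4U(d)$. Then $G(x+d)=\frac34G(x)+\frac14z^++\tilde e(d)$. By \eqref{eq:val} and \eqref{eq:par}, $\|\tilde e(d)\|\le\sqrt{\sigma E/2}\le\sigma/8$. Since $\Gamma$ is affine in its second argument and $\|y^+\|\le2$,
\[
\Gamma(y^+,G(x+d))\le\tfrac94\sigma+\big(\tfrac14+\tfrac18\big)\sigma\|y^+\|\le3\sigma .
\]
After division by $\nu$, this is at most $6\sigma=\alpha\epsilon$.
\end{proof}

\noindent\textbf{Counting iterations.}
Every iteration begins with
\[
S_\beta(\bar h(x))+\sigma-p(x)\le\xi-V/2 .
\]
Initially the left side is $\beta\ln m\le\xi/2$. A nonterminal step lowers it by at least $E$, by Lemma~\ref{lem:dec}. The subsequent increase of $\beta$ by $E/(2\Lambda)$ raises it by at most $E/2$, by \eqref{eq:lse}. So the inequality persists.

As $p(x)\le\sigma$, we obtain $D(x)\ge V/2-\xi$. By Lemma~\ref{lem:dec}, this also holds at the output. Thus no gap exceeds its initial value by more than $\xi$, and $V\le2(\Delta+\xi)$. As long as no pair is flipped we have $D(x)\le h_{\min}$, and then also $V\le2(h_{\min}+\xi)$.

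The increment $E$ is nondecreasing in $V$. The number of iterations that begin with $V\in[W,2W)$ is therefore at most
\[
1+\frac{32W}{\epsilon r_*}+\frac{32W}{\epsilon}\Big(\frac{128\Lambda L^2}{\epsilon W}\Big)^{1/3}.
\]
Summing over $W=2^i\xi\le2\bar\Delta$, $i\ge0$, gives the bound on $N$. Lemma~\ref{lem:stop} shows that the returned point is $\epsilon$-critical. Each iteration evaluates $\nabla^2f_c$ twice and the Hessian of $y^\top G$ once, and each refresh in line 3 costs $C$ evaluations. For $q=2$, only the first derivatives of $h$ and $G$ at $x$ are used. \qed

\subsection{The binary attack: proof of Theorem~\ref{thm:binary}}
We start with an unconstrained local step that tolerates small errors.

\begin{lemma}\label{lem:local}
Let $K\ge1$, let $\epsilon$ be small enough in terms of $K$, and put $r=(\epsilon/(4K))^{1/3}$. Let $\phi$ be $C^4$ on the ball $\|z\|\le r$, with $\|\nabla^2\phi\|,\|\nabla^4\phi\|\le K$. Suppose that we know a symmetric $H$ with $\|H-\nabla^2\phi(0)\|\le\epsilon^3$, and can query $\phi$ and $\nabla\phi$ with error at most $\epsilon^3$. Then $O(\log(1/\epsilon))$ queries produce a point $z$ in the ball, together with a guarantee of one of the inequalities
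\[
\phi(z)\le\phi(0)-\kappa_0\epsilon r\qquad\text{or}\qquad\|\nabla\phi(z)\|\le\tfrac34\epsilon ,
\]
where $\kappa_0>0$ is absolute.
\end{lemma}
\begin{proof}
Put $\gamma=Kr^2$ and $E=\gamma r^2=\epsilon r/4$. Terms $o(1)$ tend to zero with $\epsilon$ at a rate depending only on $K$. Value errors are $o(E)$. For the first outcome it therefore suffices to list at most eight points, one of which lowers $\phi$ by a fixed fraction of $E$.

Suppose that $H$ has a unit eigenvector $u$ with eigenvalue below $-\gamma$. Then
\[
\phi(ru)+\phi(-ru)-2\phi(0)\le(\epsilon^3-\gamma)r^2+Kr^4/12\le-E/2,
\]
and we are done. Otherwise let $W=\sqrt E\,(H+2\gamma I)^{-1/2}$, so that $\|W\|\le r$. On the unit ball define
\[
\psi(w)=\big[\phi(Ww)-\phi(0)+\gamma\|Ww\|^2\big]/E .
\]
Then $\nabla^2\psi(0)=I+o(1)$ and $\|\nabla^4\psi\|\le1$, and $\nabla\psi$ is available with error at most $4\epsilon^2$. Also $\phi(Ww)-\phi(0)\le E\psi(w)$. Let $\mathcal T=\nabla^3\psi(0)$ and $\omega(w)=\nabla\psi(0)^\top w+\frac16\mathcal T[w,w,w]$. By Taylor's theorem,
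\begin{equation}\label{eq:odd}
\min\{\psi(w),\psi(-w)\}\le\|w\|^2-|\omega(w)|\qquad(\|w\|\le1).
\end{equation}
Set $b=1/500$ and $w_0=0$, and let $g_j$ denote the computed gradient of $\psi$ at $w_j$.

\emph{Large initial gradient.} If $\|g_0\|\ge b$, take $w=\frac b{12}g_0/\|g_0\|$. Then
\[
8\omega(w)-\omega(2w)=6\nabla\psi(0)^\top w\ge b^2/2-o(1).
\]
So $|\omega(w)|$ or $|\omega(2w)|$ is at least $b^2/18-o(1)$. By \eqref{eq:odd}, one of $\pm w,\pm2w$ has $\psi\le-b^2/36+o(1)$.

\emph{Small initial gradient.} If $\|g_0\|<b$, iterate $w_{j+1}=w_j-g_j$ as long as $\|g_j\|>\epsilon$ and all previous steps have at least halved the computed gradient norm. All iterates have norm at most $2b$, and the process stops within $O(\log(1/\epsilon))$ steps.

If it stops with $\|g_j\|\le\epsilon$, take $z=Ww_j$. We have $\nabla\phi(z)=EW^{-1}\nabla\psi(w_j)-2\gamma z$, where $\|EW^{-1}\|=o(1)$ and $2\gamma r=\epsilon/2$. This gives the second outcome.

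Otherwise some step has $\|g_{j+1}\|>\|g_j\|/2$ and $\|g_j\|>\epsilon$. Let $\bar w=(w_j+w_{j+1})/2$. Integrating the first-order expansion of $\nabla^2\psi$ along this step gives
\[
\|g_{j+1}+\mathcal T[\bar w,g_j,\cdot]\|\le(2b^2+o(1))\|g_j\|\le\|g_j\|/4 .
\]
Thus $\bar w\ne0$, and the unit vectors $u_1,u_2,u_3$ along $\bar w,g_j,g_{j+1}$ satisfy $|\mathcal T[u_1,u_2,u_3]|\ge1/(8b)$. For $s\in\{\pm1\}^3$ let $w_s=\frac13\sum_is_iu_i$. The polarization identity
\[
\mathcal T[u_1,u_2,u_3]=\frac{27}{48}\sum_s s_1s_2s_3\,\mathcal T[w_s,w_s,w_s]
\]
shows that $\frac16|\mathcal T[w_s,w_s,w_s]|\ge1/(216b)>2.3$ for some $s$. Since $\|\nabla\psi(0)\|\le b+o(1)$, inequality \eqref{eq:odd} gives $\psi<-1$ at one of the eight points $w_s$.
\end{proof}

In the rest of this subsection, constants depend only on $L$, and $\epsilon$ is small in terms of $L$. We again write $S(\cdot)=S_\beta(\bar h(\cdot))$.

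\begin{lemma}\label{lem:chart}
Suppose that $0<\beta\le\min\{L,\|\nabla f_c(x)\|\}$. With $O(\log(1/\epsilon))$ evaluations one finds $x'$ such that
\[
|f_c(x')-f_c(x)|=O(\beta\epsilon^4),\qquad \|h(x')-h(x)\|_\infty\le\beta .
\]
Moreover, either $S(x')\le S(x)-\kappa_1\beta\epsilon^{4/3}$, where $\kappa_1=\kappa_1(L)>0$, or \eqref{eq:stat} holds at $x'$ with $\|\mu\|_1=1$.
\end{lemma}
\begin{proof}
\emph{A chart at scale $\beta$.} Let $\bn=\nabla f_c(x)/\|\nabla f_c(x)\|$ and
\[
F(u)=\frac{f_c(x+\beta u)-f_c(x)}{\beta\|\nabla f_c(x)\|}.
\]
Then $F(0)=0$, $\nabla F(0)=\bn$, and $\|\nabla^jF\|\le L\beta^{j-2}$ for $j=2,3,4$. In particular, $\bn^\top\nabla F\ge\frac12$ on $\|u\|\le1/(2L)$.

For $z\perp\bn$ with $\|z\|\le1/(4L)$, the map $t\mapsto t-F(z+t\bn)$ sends $[-\|z\|,\|z\|]$ into itself and contracts it by the factor $2L\|z\|$. Let $t(z)$ be its fixed point. By the implicit function theorem, $t$ is $C^4$. Differentiating $F(z+t(z)\bn)=0$ bounds its derivatives of orders one to four by constants, since the only divisor is $\bn^\top\nabla F$. Define
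\[
X(z)=x+\beta(z+t(z)\bn),\qquad \phi(z)=S(X(z))/\beta=\ln\sum_\ell\exp\big(\bar h_\ell(X(z))/\beta\big).
\]
For $1\le j\le4$, the $j$th derivative of $u\mapsto\bar h_\ell(x+\beta u)/\beta$ is bounded by $L\beta^{j-1}$. The derivatives of log-sum-exp are joint cumulants, so they are bounded by absolute constants on arguments of unit $\ell_\infty$ norm. Hence the first four derivatives of $\phi$ are bounded by some $K=K(L)\ge1$, independently of $\beta$, $m$ and $n$.

\emph{Derivatives of $\phi$.} With $\lambda=\nabla S_\beta(\bar h(X(z)))$,
\begin{equation}\label{eq:grad}
\nabla\phi(z)=\nabla h_\lambda-\frac{\bn^\top\nabla h_\lambda}{\bn^\top\nabla f_c}\nabla f_c,\qquad\text{evaluated at }X(z).
\end{equation}
The matrix $\nabla^2\phi(0)$ is the restriction to $\bn^\perp$ of
\[
\beta\nabla^2h_\lambda-\beta\frac{\bn^\top\nabla h_\lambda}{\|\nabla f_c\|}\nabla^2f_c+\sum_\ell\lambda_\ell\nabla h_\ell\nabla h_\ell^\top-\nabla h_\lambda\nabla h_\lambda^\top,\qquad\text{evaluated at }x.
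\]
Replacing $\nabla^2h_\lambda$ by the matrix \eqref{eq:B} with $s=\epsilon^3/(2L^2)$ causes an error of at most $\sqrt2\beta Ls\le\epsilon^3$.

For $\|z\|=O(\epsilon^{1/3})$, eleven iterations of the contraction from $t=0$ determine $t(z)$ to within $O(\epsilon^4)$. Let $\tilde X(z)$ be the resulting approximation of $X(z)$. As functions of $u$ on $\|u\|\le1/(2L)$, both $S/\beta$ and the right side of \eqref{eq:grad} are $O(1)$-Lipschitz. Evaluating them at $\tilde X(z)$ therefore gives $\phi(z)$ and $\nabla\phi(z)$ with error $O(\epsilon^4)\le\epsilon^3$.

\emph{The step.} Apply Lemma~\ref{lem:local} on $\bn^\perp$, and set $x'=\tilde X(z)$. Since $f_c(X(z))=f_c(x)$, the value of $f_c$ changes by $O(\beta\epsilon^4)$. Each gap changes by at most $2L\beta\|z\|\le\beta$. The first outcome of Lemma~\ref{lem:local} gives the stated decrease of $S$. In the second outcome, the right side of \eqref{eq:grad} at $x'$ has norm at most $\frac34\epsilon+\epsilon^3\le\epsilon$. This is \eqref{eq:stat} with $\mu=\nabla S_\beta(\bar h(x'))$.
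\end{proof}

\noindent\textbf{Phases.}
Put $\xi=\epsilon^2/(12L)$ and start at $\xo$. A phase begins at a point with $\bar D:=D(x)\ge0$, provided that $h_{\min}-\bar D>\xi$. Set
\[
a=\min\{\bar D+\xi,\ h_{\min}-\bar D\},\qquad \beta=\frac{a}{4\Lambda}.
\]
The phase repeats the step of Lemma~\ref{lem:chart} while $D(x)<\bar D+a/2$. If a step yields \eqref{eq:stat}, the attack returns that point.

The lemma applies throughout the phase. Indeed, \eqref{eq:cq} gives $\|\nabla f_c(x)\|\ge a/(2\sqrt2)\ge\beta$, and $\Lambda\beta\le h_{\min}/4\le L$. By \eqref{eq:lse}, $S$ is at most $-\bar D+a/4$ at the start, and it exceeds $-\bar D-a/2$ while the phase continues. So a phase has at most $1+3\Lambda/(\kappa_1\epsilon^{4/3})$ steps. Since $S$ decreases, the iterates of the phase satisfy $D\ge\bar D-a/4$. A point returned during the phase thus has $D\ge\bar D-a/2\ge-\xi$.

A completed phase increases $\bar D$. It either multiplies $\bar D+\xi$ by at least $3/2$, or reduces $h_{\min}-\bar D$ by at least half. There are therefore $O(\log(1/\epsilon))$ phases, which gives the stated number of evaluations. Because $\Lambda\beta\le L$, the total change of $f_c$ over all phases is $O(\epsilon^{8/3}\log(1/\epsilon))\le\epsilon/4$.

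\noindent\textbf{The last step.}
If the phases end without returning a point, then $D(x)\ge0$ and $h_{\min}-D(x)\le\xi$. The pair $\ell$ with the smallest initial gap now has $h_\ell(x)\le\xi$. If $\|\nabla h_\ell(x)\|\le\epsilon$, return $x$, which satisfies \eqref{eq:stat} with $y=0$ and all weight on $\ell$. Otherwise move a distance $t=3\xi/\epsilon=\epsilon/(4L)$ along $-\nabla h_\ell(x)$ and return the new point. There
\[
h_\ell\le\xi-3\xi+Lt^2/2=-\tfrac{13}{8}\xi<0,
\]
and the move changes $f_c$ and each gap by at most $\epsilon/4$. In every case, the output has $D\ge-\epsilon$ and $\|G\|=\sqrt2\,|f_c-f_c(\xo)|\le\epsilon$. \qed

\subsection{The lower bound: proof of Theorem~\ref{thm:lower}}
For each $T$, Carmon et al.\ \cite[Eq.~(10) and Lemmas 1--3]{carmon} construct a smooth function $\bar f_T:\R^T\to\R$ with the following properties.
\begin{enumerate}
\item[(a)] $|\bar f_T|\le12T$, $\|\nabla\bar f_T\|\le23\sqrt T$, and $\|\nabla^j\bar f_T\|\le c_j$ for $j\ge2$, where $c_j$ does not depend on $T$.
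\item[(b)] If $w_T=0$, then $\|\nabla\bar f_T(w)\|>1$.
\item[(c)] If $w_i=\dots=w_T=0$, then near $w$ the function depends only on its first $i$ coordinates.
\end{enumerate}

\noindent\textbf{The classifier.}
Let $s=(10\epsilon)^{1/(q-1)}\in[\epsilon,1]$ and $T=\lfloor s^{-q}/24\rfloor$. Let $R\in\R^{2T\times(n-1)}$ have as rows the normalized indicators of $2T$ blocks of $\lceil\epsilon^{-2}\rceil$ coordinates that partition the $n-1$ columns. Its rows are orthonormal, its columns have norm at most $\epsilon$, and $n=O(\epsilon^{-4})$. For $U\in\R^{2T\times T}$ with orthonormal columns $u_1,\dots,u_T$, and $x=(t,z)\in\R\times\R^{n-1}$, define
\[
H(z)=s^q\bar f_T(U^\top Rz/s),\qquad f_1(x)=\tfrac35+\tfrac14(1+H(z))\tanh t,\qquad f_2=1-f_1 .
\]
By (a), $|H|\le\frac12$, $\|\nabla H\|\le5$ and $|\partial_iH|\le5\epsilon$. Furthermore,
\[
\|\nabla^jH\|\le c_js^{q-j}\quad(j\ge2),\qquad \|\nabla^j\partial_iH\|\le c_{j+1}\epsilon s^{q-j-1}\le c_{j+1}s^{q-j}\quad(j\ge1).
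\]
Thus $H$ and all $\partial_iH$ have uniformly bounded derivatives up to order $\lfloor q\rfloor$. For $2<q\le3$, their Hessians are uniformly $(q-2)$-H\"older, because $\min\{s^{q-2},s^{q-3}\tau\}\le\tau^{q-2}$ for every distance $\tau$.

Take $\xo=0$, $c=1$ and $k=1$. Then $f_1$ has values in $(0,1)$, the salient feature is $t$, and the gaps are
\[
h_i(x)=\tfrac14\big[(1+H)\operatorname{sech}^2t-\partial_iH\tanh t\big].
\]
By the product rule, $\mathrm A_q$ holds with absolute constants.

\noindent\textbf{Every solution needs the last direction.}
Feasibility forces $t=O(\epsilon)$. At feasible points, therefore, $h_i\ge\frac18-O(\epsilon^2)>0$, and no pair is flipped. Since $h_i(0)\le\frac38$, we also have $\Delta,h_{\min}\le1$. At such points, in the coordinates $(t,z)$,
\[
\nabla h_i=\big(O(\epsilon),\ \tfrac14\nabla H+O(\epsilon^2)\big),\qquad \partial_tf_1\ge\tfrac19,\qquad \nabla_zf_1=O(\epsilon).
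\]
Suppose that $x$ is $\epsilon$-critical or an $\epsilon$-KKT point, and put $\theta=\|\mu\|_1\le1$. We have $G'^\top y=(y_1-y_2)\nabla f_1$. The $t$-component of \eqref{eq:stat} gives $y_1-y_2=O(\epsilon)$. The $z$-component then gives $\theta\|\nabla H\|\le4\epsilon+O(\epsilon^2)$.

At a KKT point, $\theta=1$. At a critical point, $\langle y,G\rangle=(y_1-y_2)G_1=O(\epsilon^2)$, so complementarity gives $\|y\|\le\alpha+O(\epsilon)$ and $\theta\ge\frac12-O(\epsilon)$. In both cases $\|\nabla H(z)\|<10\epsilon=s^{q-1}$ for small $\epsilon$. By (b), this requires $u_T^\top Rz\ne0$.

\noindent\textbf{Hiding the last direction.}
Consider a deterministic attack with fewer than $T$ evaluations. After padding, let $(t^{(i)},z^{(i)})$ for $i<T$ be its queries, and let $(t^{(T)},z^{(T)})$ be its output. When the $i$th point is announced, choose a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to $Rz^{(1)},\dots,Rz^{(i)}$. These are fewer than $2T$ linear conditions.

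All of $u_i,\dots,u_T$ are then orthogonal to $Rz^{(i)}$. By (c), all derivatives of $f$ at the $i$th point depend only on $u_1,\dots,u_i$. So each query can be answered when it is made, consistently with the final $U$. The output satisfies $u_T^\top Rz^{(T)}=0$, and the attack fails. Since $T=\Theta(\epsilon^{-q/(q-1)})$, the theorem follows. \qed

\end{document}
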